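\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\HC}{\mathrm{HC}}
\newcommand{\EDD}{\mathrm{EDD}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\sP}{\mathsf P}
\newcommand{\sE}{\mathsf E}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\title{Exact delays in sparse multi-stream change-point detection:\\ the optimal rule and higher criticism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to the nearest observation, how quickly one can detect a change in a small unknown subset of $N$ data streams. Gong, Kipnis and Xie analyzed a procedure based on higher criticism (HC) for normal data over a horizon $o(\log N)$, and Chan found the leading term of the optimal delay for a normal mean shift. We treat general distributions, all stopping rules, and run lengths as large as $\exp(N^\zeta)$. Under moment and non-lattice conditions, and apart from rounding ties, the optimal expected delay is $\lceil d_N^*\rceil+o(1)$ for an explicit number $d_N^*$. It is attained without knowledge of the sparsity or the post-change parameters. The delay of HC concentrates on a second explicit integer. Its excess over the optimum is bounded for very sparse changes and of order $\log\log N$ for moderately sparse ones. With no condition on the two distributions, a single HC procedure attains the optimal leading term. In the heteroscedastic model of Gong, Kipnis and Xie, HC of generalized likelihood ratio P-values is optimal among all stopping rules at these long run lengths.
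\end{abstract}

\noindent\textit{MSC:} 62L10. \quad \textit{Keywords:} higher criticism, quickest detection, sparsity, R\'enyi divergence.

\section{Introduction}

A sequential change-point procedure should raise an alarm soon after the distribution of the data changes, and should run for a long time if it does not. When $N$ streams are monitored and only a fraction $p\approx N^{-\beta}$ of them change, the procedure must also cope with not knowing which streams matter. The basic question is how small the delay can be when the average run length (ARL) to a false alarm must be at least $\gamma$.

Higher criticism (HC) \cite{DJ04,DJ08} is a standard way to combine many P-values when few of them carry a signal. Gong, Kipnis and Xie \cite{GKX} proposed applying it at every time to the P-values of stream-wise change-point tests. Their main theorems concern a change from $\Ncal(0,1)$ to $\Ncal(\sqrt{2r\log N},\sigma^2)$. They state that HC attains the delay $\lceil\rho^*(\beta,\sigma)/r\rceil$, where $\rho^*$ is the detection boundary of \cite{CJJ}, and that no rule based on the same P-values is faster. False alarms are controlled over a horizon $o(\log N)$. They leave four problems open: higher-order terms of the delay, longer run lengths, optimality among all procedures, and other data models.

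This paper addresses all four. We allow $\log\gamma\approx N^\zeta$ and work throughout the sparse range $(1-\zeta)/2<\beta<1-\zeta$.
\begin{itemize}
\item For a general pair of distributions satisfying moment and non-lattice conditions, we find the optimal delay among all stopping rules with an \emph{additive} error $o(1)$, apart from rounding ties. The delay itself has order $\log N$. An adaptive rule attains it (Theorems \ref{thm:lower} and \ref{thm:exact}).
\item We find the delay of HC to the same precision, and hence the number of observations that HC loses (Corollary \ref{cor:gap}).
\item For an arbitrary pair of distributions, we express the optimal leading term through R\'enyi divergences. One HC procedure attains it for every post-change distribution (Theorem \ref{thm:universal}).
\item In the model of \cite{GKX}, we extend the horizon from $o(\log N)$ to $\exp(N^\zeta)$, and prove that HC of generalized likelihood ratio (GLR) P-values is optimal among all stopping rules (Theorem \ref{thm:normal}). The extension fails for $\beta>1-\zeta$, and it fails for CUSUM P-values (Proposition \ref{prop:limits}).
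\end{itemize}

The closest earlier result is that of Chan \cite{Chan}. For a fixed normal mean shift and the same range of $(\beta,\zeta)$, he determined the optimal delay with an error $o(\log N)$, using a variant of the mixture rule of Xie and Siegmund \cite{XS}. Huang \cite{Huang} attained the same leading term by combining P-values. Related offline boundaries are known for long normal and Poisson sequences \cite{CW15,Hu} and for general sparse mixtures \cite{CaiWu,Kotekal}. Porter and Stewart \cite{PS} compared the higher-order power of HC and likelihood methods in offline testing.

Section \ref{sec:method} defines the procedures, and Section \ref{sec:results} states and discusses the results. They are proved in Section \ref{sec:proofs}, with four technical lemmas deferred to the Appendix. Section \ref{sec:open} lists what remains open.

\section{Method}\label{sec:method}

\subsection{Setup}

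A random set $I\subset\{1,\dots,N\}$ contains each index independently with probability $p$. Given $I$, the real observations $X_{n,t}$, $n\le N$, $t\ge1$, are independent, and
\[
X_{n,t}\sim F_1\ \text{ if } n\in I \text{ and } t\ge\tau,\qquad X_{n,t}\sim F_0\ \text{ otherwise}.
\]
The law $F_0$ is known, and $F_1\ne F_0$. We write $\PP_\tau$ for the joint law and $\PP_\infty$ for the law with no change. The \emph{delay} of a stopping time $T$ is $T-\tau+1$. This counts the observation at time $\tau$, as do \cite{Chan} and the proofs in \cite{GKX}. The worst-case expected delay \cite{Pollak} and its optimal value are
\[
\EDD(T)=\sup_{\tau}\EE_\tau[T-\tau+1\mid T\ge\tau],\qquad \EDD^*=\inf\{\EDD(T):\EE_\infty T\ge\gamma\}.
\]
The supremum is over $\tau$ with $\PP_\infty(T\ge\tau)>0$. The infimum includes randomized rules and rules that know $p$ and $F_1$.

\subsection{Change-point testing in individual streams}

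At each time we apply the same tests, at most $J$ of them, to every stream. Each test returns a P-value that is uniform under $\PP_\infty$. It depends only on the last $w$ observations of the stream and on an independent uniform variable $V_{n,t}$, which we regard as part of the data at time $t$.

\smallskip\noindent\emph{Case I: score tests.} Let $\Gcal_N$ be a finite dictionary of measurable functions $g:\mathbb R\to[-\infty,\infty)$, with $\log|\Gcal_N|=o(\log\gamma)$. Take $w=\lceil\log^2N\rceil$ and $J=w|\Gcal_N|$. For $g\in\Gcal_N$ and $k\le\min(w,t)$, the test $(g,k)$ uses
\[
G^{g,k}_{n,t}=\sum_{j=t-k+1}^t g(X_{n,j}).
\]
At the observed value $x$, its P-value is $\PP_\infty(G^{g,k}_{n,t}>x)+V_{n,t}\,\PP_\infty(G^{g,k}_{n,t}=x)$.

\smallskip\noindent\emph{Case II: the GLR test.} As in \cite{GKX}, let $F_0=\Ncal(0,1)$ and $J=1$, and use the P-value of
\[
\max_{1\le k\le\min(w,t)}k^{-1/2}\,|X_{n,t-k+1}+\dots+X_{n,t}|.
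\]
The window is any sequence with $w\to\infty$ and $w=N^{o(1)}$.

\subsection{Detection using higher criticism}

Fix $\alpha_0\in(0,1/2]$. We use the same form of HC as \cite{DJ08,GKX}. For ordered P-values $\pi_{(1)}\le\dots\le\pi_{(N)}$,
\[
\HC^*=\max_{1\le n\le\alpha_0N}Z_n,\qquad Z_n=\frac{n-N\pi_{(n)}}{\sqrt{n(1-n/N)}}.
\]
Each test at time $t$ gives one value of $\HC^*$. Let $\HC^*_t$ be the largest, and put $T_\HC(b)=\inf\{t:\HC_t^*>b\}$. We write $T_\HC=T_\HC(b_N)$, where $b_N$ is the unique solution in $[3,\infty)$ of
\begin{equation}\label{eq:b}
J\,b\,(\log N)\,e^{-(b-2)^2/2}=\frac1{8w\gamma}.
\end{equation}

To reach the exact optimum in Case I, we supplement HC with mixture likelihood statistics of the kind introduced in \cite{XS}. Let $\mathcal Q=\{e^{-j/\log N}:j=0,\dots,w\}$. For each test $(g,k)$ and each $q\in\mathcal Q$, put
\begin{equation}\label{eq:mix}
\Lambda_t^{g,k,q}=\sum_{n=1}^N\bigl[\log(1+Y_n)-\EE_\infty Y_n\bigr],\qquad Y_n=\min\bigl\{N,\ q\exp(G^{g,k}_{n,t})\bigr\}.
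\end{equation}
The rule $T_+$ stops as soon as $\HC^*_t>b_N$ or one of these statistics exceeds $\log(8w\gamma J|\mathcal Q|)$.

Both rules meet the false alarm constraint for every $N\ge2$. Indeed, $\EE_\infty\exp(\Lambda_t^{g,k,q})\le1$, because $(1+x)e^{-x}\le1$. Markov's inequality, Lemma \ref{lem:null}(a) below and \eqref{eq:b} then bound the $\PP_\infty$-probability of an alarm at any given time by $1/(4w\gamma)$. Hence $\PP_\infty(T\le2\gamma)\le1/(2w)$ for $T\in\{T_\HC,T_+\}$, and so
\begin{equation}\label{eq:arl}
\EE_\infty T\ge\gamma,\qquad \PP_\infty(T\le\gamma)\to0.
\end{equation}

\section{Asymptotic detection performance}\label{sec:results}

\subsection{Problem formulation}

Limits are taken as $N\to\infty$. Unless stated otherwise, $\gamma\to\infty$ and
\begin{equation}\label{eq:cal}
p=N^{-\beta+o(1)},\qquad \log\gamma=N^{\zeta+o(1)},\qquad 0\le\zeta<1,\qquad \frac{1-\zeta}2<\beta<1-\zeta.
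\end{equation}
Thus $Np^2\ll\log\gamma\ll Np$, with a power of $N$ to spare on each side. Polynomial run lengths and the horizons of \cite{GKX} have $\zeta=0$. The laws $F_0,F_1$ are fixed, except where we specify $F_1=\Ncal(\sqrt{2r\log N},\sigma^2)$.

Let $\ell=\log(dF_1/dF_0)$, and define
\begin{equation}\label{eq:delta}
\psi(\theta)=\log\int e^{\theta\ell}\,dF_0,\qquad \delta=\sup_{1<\theta\le2}\frac{(\theta\beta-1+\zeta)_+}{\psi(\theta)}.
\end{equation}
We have $\psi(1)=0$. For $\theta>1$, the ratio $\psi(\theta)/(\theta-1)\in(0,\infty]$ is the R\'enyi divergence of order $\theta$. It is taken to be infinite if $F_1\not\ll F_0$. The exact results concern Case I and use the following conditions.
\begin{itemize}
\item[(A1)] The supremum $\delta$ is positive and is attained at a point $\theta_*$ near which $\psi$ is finite. Under $F_1$, the law of $\ell$ is not supported on an arithmetic progression.
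\item[(A2)] $\log\gamma/\log\log N\to\infty$.
\item[(A3)] For large $N$, some $g_N\in\Gcal_N$ satisfies $\ell-(\log N)^{-2}\le g_N\le\ell+(\log N)^{-2}$ outside a set of $(F_0+F_1)$-measure at most $N^{-3}$.
\end{itemize}
Condition (A1) holds if $\ell$ is non-lattice and $\psi(\theta)<\infty$ for some $\theta>2$. It also holds for every normal pair with $\delta>0$.

Condition (A3) does not require knowing $F_1$. For $F_0=\Ncal(0,1)$, take the quadratics with coefficients in $(\log N)^{-4}\mathbb Z\cap[-\log N,\log N]$. This dictionary is small enough under (A2), and it satisfies (A3) for every normal $F_1$. For data in $[0,1]$ and $\zeta>0$, take the step functions on $m=\lceil\sqrt{\log\gamma}\rceil$ equal cells with values in $m^{-1}\mathbb Z\cap[-m,m]$. This dictionary satisfies (A3) for every H\"older continuous $\ell$.

\subsection{Asymptotic detection delay}

Under (A1), the leading term of the delay is
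\begin{equation}\label{eq:Delta}
\Delta_N=\max_{1<\theta\le2}\frac1{\psi(\theta)}\log\frac{\log\gamma}{Np^\theta}\ \sim\ \delta\log N.
\end{equation}
Let $\theta_N$ be the maximizer, which tends to $\theta_*$ (Lemma \ref{lem:theta}). Put
\[
v_N=\Delta_N\psi''(\theta_N),\quad s_N=\sqrt{2\pi v_N},\quad x_N=(2-\theta_N)\sqrt{v_N},\quad z_N=\frac{\log(1/p)-\Delta_N\psi'(\theta_N)}{\sqrt{v_N}}.
\]
The two critical times are
\begin{equation}\label{eq:d}
d_N^*=\Delta_N+\frac{\log C_N^*}{\psi(\theta_N)},\qquad d_N^\HC=\Delta_N+\frac{\log C_N^\HC}{\psi(\theta_N)},
\end{equation}
where, with $\Phi$ the standard normal distribution function and $0^0=1$,
\[
C_N^*=\begin{cases}s_N\,\theta_*(\theta_*-1)\sin(\pi(\theta_*-1))/\pi,&\theta_*<2,\\[3pt] 2e^{-x_N^2/2}/\Phi(z_N-x_N),&\theta_*=2,\end{cases}
\qquad
C_N^\HC=\frac{2(\theta_*-1)\,s_N}{\theta_*^{\theta_*-1}(2-\theta_*)^{2-\theta_*}}.
\]
Both corrections in \eqref{eq:d} are $O(\log\log N)$. We begin with the lower bound.

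\begin{theorem}\label{thm:lower}
Under (A1) and (A2), $\EDD^*\ge\lceil d_N^*-\eps\rceil-o(1)$ for every $\eps>0$.
\end{theorem}

We say that the delay of $T$ \emph{concentrates on} an interval $A_N$ if
\[
\sup_{\tau\ge1}\EE_\tau\bigl[\operatorname{dist}(T-\tau+1,A_N)\mid T\ge\tau\bigr]\to0.
\]
This controls both the distribution and the mean of the delay, uniformly in the change point.

\begin{theorem}\label{thm:exact}
Assume (A1)--(A3), and let $\eps>0$.
\begin{itemize}
\item[(a)] The delay of $T_\HC$ concentrates on $[\lceil d_N^\HC-\eps\rceil,\lceil d_N^\HC+\eps\rceil]$. Moreover, every sequence of thresholds $b$ with $\EE_\infty T_\HC(b)\ge\gamma$ has $\EDD(T_\HC(b))\ge\lceil d_N^\HC-\eps\rceil-o(1)$.
\item[(b)] The delay of $T_+$ concentrates on $[\lceil d_N^*-\eps\rceil,\lceil d_N^*+\eps\rceil]$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:gap}
Assume (A1)--(A3). Along any sequence of $N$ on which $d_N^*$ stays bounded away from the integers,
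\[
\EDD^*=\lceil d_N^*\rceil+o(1)=\EDD(T_+)+o(1).
\]
Under the same proviso on $d_N^\HC$, we have $\EDD(T_\HC)=\lceil d_N^\HC\rceil+o(1)$. Along the whole sequence,
\[
d_N^\HC-d_N^*=o(1)+\begin{cases}\dfrac1{\psi(\theta_*)}\log\dfrac{2\pi}{\theta_*^{\theta_*}(2-\theta_*)^{2-\theta_*}\sin(\pi(\theta_*-1))},&\theta_*<2,\\[12pt] \dfrac{\log(\pi v_N/2)}{2\psi(2)},&\theta_*=2\text{ and }\delta\psi'(2)<\beta.\end{cases}
\]
\end{corollary}

For the leading term, no regularity is needed. Call a function a \emph{rational step function} if it has finitely many steps, with rational breakpoints and values. There are countably many such functions, so an arbitrarily slowly growing dictionary can exhaust them.

\begin{theorem}\label{thm:universal}
In Case I, suppose that $\gamma/\log N\to\infty$ and that each rational step function belongs to $\Gcal_N$ for all large $N$. Then, for every $F_1\ne F_0$,
\[
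\lim\frac{\EDD^*}{\log N}=\lim\frac{\EDD(T_\HC)}{\log N}=\delta.
\]
\end{theorem}

We now return to the model and procedure of \cite{GKX}. For $1/2<\beta<1$, the boundary of \cite{CJJ} is
\[
\rho^*(\beta,\sigma)=\begin{cases}(2-\sigma^2)(\beta-1/2),&\beta<1-\sigma^2/4,\\ (1-\sigma\sqrt{1-\beta})_+^2,&\text{otherwise}.\end{cases}
\]

\begin{theorem}\label{thm:normal}
In Case II, let $F_1=\Ncal(\sqrt{2r\log N},\sigma^2)$ with fixed $r,\sigma>0$. Put
\[
\rho=(1-\zeta)\,\rho^*\Bigl(\frac\beta{1-\zeta},\sigma\Bigr),\qquad k_-=\max\{1,\lceil\rho/r\rceil\},\qquad k_+=\lfloor\rho/r\rfloor+1,
\]
so that $k_-=k_+$ unless $\rho/r$ is a positive integer. Then $\liminf\EDD^*\ge k_-$, and the delay of $T_\HC$ concentrates on $[k_-,k_+]$. If $\zeta=0$, then also, uniformly over all stopping times $T$ and all $\tau$,
\[
\PP_\tau(T-\tau+1<k_-)-\PP_\infty(T-\tau+1<k_-)\to0.
\]
\end{theorem}

By \eqref{eq:arl}, this delay is achieved with vanishing false alarm probability over a horizon $\gamma$. The next result explains two restrictions in the theorem.

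\begin{proposition}\label{prop:limits}
Let $\zeta>0$, and let $b$ be any thresholds with $\EE_\infty T_\HC(b)\ge\gamma$.
\begin{itemize}
\item[(a)] If the last condition in \eqref{eq:cal} is replaced by $1-\zeta<\beta<1$, then $\EDD(T_\HC(b))\ge\gamma^{1-o(1)}$ in Cases I and II, whatever $F_1$ is.
\item[(b)] In Theorem \ref{thm:normal}, let $\sigma=1$ and $\beta\le3(1-\zeta)/4$. Replace the GLR statistic by the window-limited CUSUM $\max_{1\le k\le\min(w,t)}G^{\ell,k}_{n,t}$. Then $\liminf\EDD(T_\HC(b))\ge\frac{4\rho}{3r}-\frac16$.
\end{itemize}
\end{proposition}

\subsection{Discussions}

\subsubsection{Information-theoretic delay and phase transition}

The two cases of Corollary \ref{cor:gap} are the very sparse and the moderately sparse regimes. They omit at most one value of $\beta$, which the theorems still cover. In the first regime, the information comes from streams whose likelihood ratio is comparable to $1/p$, and one threshold on the P-values captures a fixed share of it. In the second, the information is spread over a range of log-likelihood ratios of width about $\sqrt{\log N}$, and one threshold captures a share of order $1/\sqrt{\log N}$. The information grows geometrically with time, so HC loses order $\log\log N$ observations.

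For example, a change from $\Ncal(0,1)$ to $\Ncal(\mu,1)$ has $\psi(\theta)=\theta(\theta-1)\mu^2/2$. For $\beta<3(1-\zeta)/4$ we obtain
\[
d_N^*=\frac1{\mu^2}\log\frac{2\log\gamma}{Np^2}+o(1),\qquad d_N^\HC=d_N^*+\frac1{2\mu^2}\log\Bigl(\frac\pi2\log\frac{\log\gamma}{Np^2}\Bigr)+o(1).
\]

\subsubsection{Relation to previous results}

For a normal mean shift, $\delta$ is the constant of \cite[Theorems 1(a) and 2(b)]{Chan}. Theorems \ref{thm:lower} and \ref{thm:exact} reduce the error there from $o(\log N)$ to $o(1)$, or to $1+o(1)$ at a tie. Theorem \ref{thm:normal} with $\zeta=0$ gives the optimal delay of \cite[Theorems 3.1 and 3.2]{GKX} for GLR P-values, now against all competing rules.

The rescaling by $1-\zeta$ goes back to \cite{CW15}. A maximization over exponents up to $2$, similar to \eqref{eq:delta}, appears in the offline Poisson boundary of \cite{Hu}. Applying HC to likelihood ratios was studied in \cite{Kotekal}. Our two regimes parallel the normal and infinitely divisible limits that Ingster \cite{Ingster} found on the offline normal boundary.

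\subsubsection{Heteroscedastic change}

For $F_0=\Ncal(0,1)$ and $F_1=\Ncal(\mu,\sigma^2)$, a Gaussian integral gives
\begin{equation}\label{eq:normalpsi}
\psi(\theta)=\frac{\theta(\theta-1)\mu^2}{2\nu_\theta}-\frac12\log\bigl(\nu_\theta\,\sigma^{2(\theta-1)}\bigr),\qquad \nu_\theta=\theta-(\theta-1)\sigma^2,
\end{equation}
if $\nu_\theta>0$, and $\psi(\theta)=\infty$ otherwise. It was asked in \cite{GKX} whether other stream-wise tests could shorten the delay. When $\mu=\sqrt{2r\log N}$, Theorem \ref{thm:normal} shows that they cannot, apart from ties. When $\mu\neq0$ is fixed and $\sigma\ne1$, the logarithmic term makes a positive contribution to \eqref{eq:normalpsi} of the same order as the first term. Then $\delta<2\rho/\mu^2$ whenever $\rho>0$, so the true delay is shorter than substituting $r=\mu^2/(2\log N)$ would suggest.

\section{Proofs}\label{sec:proofs}

We first state four technical lemmas. We then reduce the multi-stream problem to quantities attached to one stream, evaluate those quantities, and assemble the theorems.

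For $\theta\ge1$ with $\psi(\theta)<\infty$, let $dF_\theta=e^{\theta\ell-\psi(\theta)}dF_0$. We write $\sP_\theta,\sE_\theta$ when $X_1,X_2,\dots$ are i.i.d.\ from $F_\theta$, and $\sP_0,\sE_0$ when they are i.i.d.\ from $F_0$. Put
\[
S_k=\sum_{j\le k}\ell(X_j),\qquad y_k=pe^{S_k},
\]
\[
h(y)=(1+y)\log(1+y)-y,\qquad f_\alpha(y)=(1+y)^\alpha-1-\alpha y.
\]
The letters $c,C$ denote positive constants that do not depend on $N$ or $\tau$.

\subsection{Null tails, conditioning and local limits}

\begin{lemma}\label{lem:null}
(a) For $N\ge2$ independent uniform P-values and $b\ge3$,
\[
\Pr(\HC^*>b)\le b(\log N)e^{-(b-2)^2/2}.
\]
(b) Let $b\to\infty$, $\eta\to0$ and $b^2=o(N\eta)$. If at least $N(1-\eta)$ of the P-values are independent and uniform, then $\Pr(\HC^*>b)\ge e^{-(1+o(1))b^2/2}$, uniformly in the others.

\noindent(c) If $\log w=o(\log\gamma)$, $\log\gamma=o(N)$ and $\EE_\infty T_\HC(b)\ge\gamma$, then $b\ge(1-o(1))\sqrt{2\log\gamma}$.
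\end{lemma}

By \eqref{eq:b}, we always have $2\log\gamma\le b_N^2=N^{\zeta+o(1)}$. Moreover, $b_N^2\sim2\log\gamma$ if
\begin{equation}\label{eq:few}
\log(wJ\log N)=o(\log\gamma).
\end{equation}
Condition \eqref{eq:few} holds in Case I under (A2), and in both cases if $\zeta>0$.

\begin{lemma}\label{lem:cond}
Let $T\in\{T_\HC,T_+\}$, and let $\xi\ge0$ depend only on the data from time $\tau-w$ onward. Then $\EE_\tau[\xi\mid T\ge\tau]\le2\EE_\tau\xi$ and $\EE_\infty[\xi\mid T\ge\tau]\le2\EE_\infty\xi$.
\end{lemma}

\begin{lemma}\label{lem:theta}
Under (A1), for large $N$ the maximizer $\theta_N$ is unique, $z_N\ge0$ and $x_Nz_N=0$. Also $\theta_N\to\theta_*$ and $\Delta_N\sim\delta\log N$.
\end{lemma}

The last lemma is a triangular-array form of Stone's local limit theorem \cite{Stone}. We combine it with exponential tilting, in the manner of Bahadur and Ranga Rao \cite{BR}.

\begin{lemma}\label{lem:llt}
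Assume (A1), and let $k\sim\Delta_N$. Suppose that $\phi_N\to\phi$ uniformly on bounded sets, $\phi$ is continuous almost everywhere, and $|\phi_N(z)|\le Ce^{-c|z|}$. Then, uniformly in $a\in\mathbb R$,
\[
s_N\,\sE_{\theta_N}\phi_N(S_k-a)=\exp\Bigl\{-\frac{(a-k\psi'(\theta_N))^2}{2k\psi''(\theta_N)}\Bigr\}\int\phi(z)\,dz+o(1).
\]
\end{lemma}

\subsection{Multi-stream detection from single-stream bounds}

The first proposition applies to every rule. Its choice of $\tau$ is Lai's \cite{Lai}.

\begin{proposition}\label{prop:all}
Let $F_1\ll F_0$, $m\ge1$ and $1<\alpha\le2$. If $\EE_\infty T\ge\gamma$, then for some $\tau$,
\begin{equation}\label{eq:lai}
\PP_\infty(T<\tau+m\mid T\ge\tau)\le m/\gamma.
\end{equation}
For $T_\HC$ and $T_+$, this holds for every $\tau$. Whenever \eqref{eq:lai} holds,
\begin{equation}\label{eq:holder}
\PP_\tau(T<\tau+m\mid T\ge\tau)^\alpha\le(m/\gamma)^{\alpha-1}\exp\{N\sE_0f_\alpha(y_m)+Np^2\}.
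\end{equation}
In addition, $N\sE_0f_\alpha(y_m)\le Np^\alpha e^{m\psi(\alpha)}$.
\end{proposition}

\begin{proof}
Suppose that \eqref{eq:lai} fails for every $\tau$. Then $m<\gamma$ and $\PP_\infty(T>jm)\le(1-m/\gamma)^j$, strictly for $j=1$. This gives $\EE_\infty T\le m\sum_{j\ge0}\PP_\infty(T>jm)<\gamma$, a contradiction. For $T_\HC$ and $T_+$, Lemma \ref{lem:cond} bounds the left side of \eqref{eq:lai} by $2m/(4w\gamma)$.

Let $\mathcal L$ be the likelihood ratio of $\PP_\tau$ to $\PP_\infty$ for the data up to time $\tau+m-1$. Under $\PP_\infty$, it is independent of $\{T\ge\tau\}$ and is a product of $N$ independent copies of $1-p+y_m$. The function $f_\alpha$ is nonnegative, decreasing on $[-1,0]$ and increasing on $[0,\infty)$. Hence $f_\alpha(y-p)\le f_\alpha(y)+f_\alpha(-p)\le f_\alpha(y)+p^2$ for $y\geq0$. Since $\sE_0y_m=p$,
\begin{equation}\label{eq:moment}
\EE_\infty\mathcal L^\alpha=\bigl(1+\sE_0f_\alpha(y_m-p)\bigr)^N\le\exp\{N\sE_0f_\alpha(y_m)+Np^2\}.
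\end{equation}
H\"older's inequality, conditional on $T\ge\tau$, gives \eqref{eq:holder}. Finally, $f_\alpha'(y)\le\alpha y^{\alpha-1}$ for $y\ge0$, so $f_\alpha(y)\le y^\alpha$.
\end{proof}

The \emph{power} of a test at level $u$ is the probability that its P-value is at most $u$ in an affected stream. For a level $u$ and a power $R$, define
\[
H(u,R)=\frac{Np^2R^2}{2(u+pR)},\qquad H(0,0)=0.
\]
The next two propositions show that HC raises its alarm when the largest available value of $H$ passes $\log\gamma$.

\begin{proposition}\label{prop:silent}
Assume \eqref{eq:few} and $b\ge(1-o(1))\sqrt{2\log\gamma}$, and fix $\eta\in(0,1)$. Suppose that, under $\PP_\tau$, the power function $R(\cdot)$ of every test at time $t$ satisfies $\sup_uH(u,R(u))\le(1-\eta)\log\gamma$. Then $\PP_\tau(\HC_t^*>b)\le\gamma^{-c}$ for large $N$, where $c$ depends only on $\eta$.
\end{proposition}

\begin{proof}
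Fix a test, and let $\bar H=\sup_uH(u,R(u))$. Its $N$ P-values are i.i.d.\ with distribution function $(1-p)u+pR(u)$. Represent them as quantile transforms of independent uniforms $U_n$, and let $W$ be the positive part of the HC statistic of the $U_n$.

Fix $n\le\alpha_0N$. Put $x=n/N$, $u=\pi_{(n)}$ and $u'=u+pR(u)$. Then $U_{(n)}\le u'$, so
\[
Z_n\le W+\frac{\sqrt N\,pR(u)}{\sqrt{x(1-x)}}.
\]
Let $\eps=\eta/2$. If $x>\eps$, the last term is at most $\sqrt{2Np^2/\eps}=o(\sqrt{\log\gamma})$. If $u'\le x\le\eps$, it is at most $\sqrt{2\bar H/(1-\eps)}$. If $x<u'$ and $x\le\eps$, we use instead that $(x-u)/\sqrt x$ increases in $x$, which gives $Z_n\le\sqrt{2\bar H/(1-\eps)}$ directly.

Since $(1-\eta)/(1-\eps)<1$, the event $\HC^*>b$ forces $W>c\sqrt{\log\gamma}$. Apply Lemma \ref{lem:null}(a), sum over the tests, and use \eqref{eq:few}.
\end{proof}

\begin{proposition}\label{prop:detect}
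Let $k,u,R$ depend on $N$. Suppose that, for all $\tau$ and all $t\ge\tau+k-1$, some test at time $t$ has power at least $R$ at level $u$. Suppose also that $H=H(u,R)$ satisfies $\liminf2H/b_N^2>1$ and $H/\log w\to\infty$. Then $T^{(\tau)}=\inf\{t\ge\tau:\HC^*_t>b_N\}$ satisfies
\[
\sup_\tau\EE_\tau(T^{(\tau)}-\tau+1-k)_+\to0.
\]
Consequently, $\sup_\tau\EE_\tau[(T_\HC-\tau+1-k)_+\mid T_\HC\ge\tau]\to0$.
\end{proposition}

\begin{proof}
For large $N$ we have $H\ge\log\gamma\gg Np^2$. This implies $u=o(R^2)$ and $NpR\ge2H\to\infty$. Fix $\eps>0$ such that $(1-\eps)\sqrt{2H}>b_N$ for large $N$, and let
\[
n=\lceil Nu+(1-\eps)NpR\rceil\le N(u+pR)=o(N).
\]
If at least $n$ P-values of the test are at most $u$, then $Z_n\ge(n-Nu)/\sqrt n\ge(1-\eps)\sqrt{2H}$, and there is an alarm.

Condition on $I$, and suppose first that $|I|\ge(1-\eps/4)Np$. The number of such P-values is a sum of independent Bernoulli variables. Its mean is at least $Nu+|I|(R-u)\ge Nu+(1-\eps/2)NpR$. By Chernoff's lower-tail bound, it is less than $n$ with probability at most
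\[
\exp\Bigl\{-\frac{(\eps NpR/2)^2}{2N(u+pR)}\Bigr\}=e^{-\eps^2H/4}.
\]
The event $|I|<(1-\eps/4)Np$ has probability at most $e^{-\eps^2Np/32}$. On that event, Lemma \ref{lem:null}(b) with $\eta=p$ shows that an alarm at any given time has conditional probability at least $e^{-b_N^2}$.

Given $I$, the alarms at times $\tau+k-1+jw$, $j\ge0$, are independent. Therefore
\[
\EE_\tau(T^{(\tau)}-\tau+1-k)_+\le\frac{w}{e^{\eps^2H/4}-1}+w\,e^{b_N^2-\eps^2Np/32}\to0.
\]
The last assertion follows from Lemma \ref{lem:cond}.
\end{proof}

\subsection{Information in individual streams}

In the next two lemmas we assume (A1), take $k=\Delta_N+O(\log\log N)$, and abbreviate $\theta=\theta_N$. By \eqref{eq:Delta} and \eqref{eq:d}, the quantity $M_k=Np^\theta e^{k\psi(\theta)}$ satisfies
\begin{equation}\label{eq:M}
\frac{M_k}{C_N^*}=e^{(k-d_N^*)\psi(\theta)}\log\gamma,\qquad \frac{M_k}{C_N^\HC}=e^{(k-d_N^\HC)\psi(\theta)}\log\gamma.
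\end{equation}

\begin{lemma}\label{lem:info}
Let $f$ be smooth on $[0,\infty)$, with $f(0)=f'(0)=0$ and $f(y)=O(y^\alpha)$ at infinity for some $\alpha<\theta_*$. Then $N\sE_0f(y_k)=(\iota(f)+o(1))M_k/C_N^*$, where
\[
\iota(f)=\frac{\int_0^\infty f(y)y^{-\theta_*-1}dy}{\int_0^\infty h(y)y^{-\theta_*-1}dy}\quad\text{if }\theta_*<2,\qquad \iota(f)=f''(0)\quad\text{if }\theta_*=2.
\]
Moreover, $\iota(h)=1$, and $\iota(f_\alpha)/(\alpha-1)\to1$ as $\alpha\downarrow1$.
\end{lemma}

\begin{proof}
Put $W=\log y_k$ and $\phi_N(z)=f(e^z)e^{-\theta z}$. A change of measure gives $N\sE_0f(y_k)=M_k\sE_\theta\phi_N(W)$. Under $\sP_\theta$, the variable $W$ has mean $-(z_N+o(1))\sqrt{v_N}$ and variance $(1+o(1))v_N$.

Suppose that $\theta_*<2$. Then $z_N=0$ for large $N$, and Lemma \ref{lem:llt} gives $s_N\sE_\theta\phi_N(W)\to\int_0^\infty f(y)y^{-\theta_*-1}dy$. The claim follows, because two integrations by parts give
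\[
\int_0^\infty h(y)y^{-\theta_*-1}dy=\frac1{\theta_*(\theta_*-1)}\int_0^\infty\frac{y^{1-\theta_*}}{1+y}\,dy=\frac{\pi}{\theta_*(\theta_*-1)\sin(\pi(\theta_*-1))}.
\]

Suppose that $\theta_*=2$, and let $\tilde\phi_N(z)=e^{(2-\theta)z}\mathbf 1\{z<0\}$. Then $|\phi_N(z)-\frac12f''(0)\tilde\phi_N(z)|\le Ce^{-c|z|}$, so the difference contributes $O(1/s_N)$ by Lemma \ref{lem:llt}. The function $\tilde\phi_N$ has total variation at most $2$. By the Berry--Esseen theorem, replacing $W$ with a normal variable of the same mean and variance changes $\sE_\theta\tilde\phi_N(W)$ by $O(1/s_N)$.

If $x_N=0$, the normal expectation is $(1+o(1))\Phi(z_N)$. If $z_N=0$, it is $(1+o(1))e^{x^2/2}\Phi(-x)$ for some $x=x_N(1+o(1))+o(1)$. Here $x$ may be replaced by $x_N$, since $e^{x^2/2}\Phi(-x)$ is continuous, positive, and asymptotic to $1/(x\sqrt{2\pi})$ at infinity. In both cases the normal expectation is $(2+o(1))/C_N^*$. Since $C_N^*=O(1+x_N)=o(s_N)$, the errors $O(1/s_N)$ are negligible.

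For the last assertion, use $f_\alpha''(0)=\alpha(\alpha-1)$ when $\theta_*=2$. When $\theta_*<2$, use dominated convergence and $f_\alpha/(\alpha-1)\downarrow h$.
\end{proof}

\begin{lemma}\label{lem:H}
(a) Uniformly over $\tau$, over the tests at times $t\le\tau+k-1$ and over levels $u$, the power $R$ satisfies $H(u,R)\le(1+o(1))M_k/C_N^\HC$.

\noindent(b) Assume (A3), and fix $\eta>0$. For large $N$ there is a level $u$ at which the test $(g_N,k)$, applied to $k$ post-change observations, has power at least $R$, where $H(u,R)\ge(1-\eta)M_k/C_N^\HC$.
\end{lemma}

\begin{proof}
For $u>0$ and $z=pR/u$,
\begin{equation}\label{eq:factor}
H(u,R)=\frac{N(pR)^\theta u^{1-\theta}}2\cdot\frac{z^{2-\theta}}{1+z},\qquad \sup_{z>0}\frac{z^{2-\theta}}{1+z}=(2-\theta)^{2-\theta}(\theta-1)^{\theta-1}.
\end{equation}
For $i\in\{0,1\}$ and every $a$, a change of measure gives
\begin{equation}\label{eq:tails}
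Np^i\,\sP_i(S_k\ge a)=M_k(pe^a)^{i-\theta}\,\sE_\theta\bigl[e^{-(\theta-i)(S_k-a)};\,S_k\ge a\bigr].
\end{equation}

(a) By \eqref{eq:tails} and Lemma \ref{lem:llt}, $\sP_0(y_k\ge x)\le Kx^{-\theta}$ for all $x>0$, where $NK=(1+o(1))M_k/(\theta s_N)$. The event that the P-value is at most $u$ has null probability $u$, and it involves at most the first $k$ post-change observations. So $pR$ is the null expectation of $y_k$ on that event, and
\[
pR\le\int_0^\infty\min(u,Kx^{-\theta})\,dx=\frac\theta{\theta-1}K^{1/\theta}u^{1-1/\theta}.
\]
If $u=0$, then $R=0$. Otherwise,
\begin{equation}\label{eq:weak}
N(pR)^\theta u^{1-\theta}\le(1+o(1))\frac{\theta^{\theta-1}}{(\theta-1)^\theta}\frac{M_k}{s_N}.
\end{equation}
Together with \eqref{eq:factor}, this proves (a).

(b) Fix $x>0$. Put $a=\Delta_N\psi'(\theta)+\log x$ and $\omega=pe^{\Delta_N\psi'(\theta)}$. By Lemma \ref{lem:theta}, $\omega\le1$ and $\omega^{2-\theta}=1$. Let $G=\sum_{j\le k}g_N(X_j)$, $u=\sP_0(G\ge a)$ and $R=\sP_1(G\ge a)$. On $\{G\ge a\}$ the P-value is at most $u$.

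By (A3), $G$ is within $k/\log^2N=o(1)$ of $S_k$, except with probability at most $kN^{-3}$ under either law. Since $a-k\psi'(\theta)=o(\sqrt k)$, Lemma \ref{lem:llt} and \eqref{eq:tails} give
\[
Nu\sim\frac{M_k(\omega x)^{-\theta}}{\theta s_N},\qquad NpR\sim\frac{M_k(\omega x)^{1-\theta}}{(\theta-1)s_N}.
\]
Both right sides are at least $N^{-o(1)}$, so the exceptional event is negligible. Thus \eqref{eq:weak} is an asymptotic equality. Also $z\sim\omega z_0$, where $z_0=x\theta_*/(\theta_*-1)$, so
\[
\frac{z^{2-\theta}}{1+z}\ge(1-o(1))\frac{z_0^{2-\theta_*}}{1+z_0}.
\]
Choose $x$ so that the right side is close enough to its supremum.
\end{proof}

For Theorems \ref{thm:universal} and \ref{thm:normal}, it is enough to compare powers of $N$.

\begin{lemma}\label{lem:exp}
Let $\theta$ minimize $\varphi(\vartheta)=\chi(\vartheta)-\vartheta\beta+1-\zeta$ over $[1,2]$, where $\chi$ is finite and differentiable near $\theta$. If $\eta>0$,
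\[
u\le N^{\chi(\theta)-\theta\chi'(\theta)+\eta}\quad\text{and}\quad R\ge N^{\chi(\theta)-(\theta-1)\chi'(\theta)-\eta},
\]
then $H(u,R)\ge N^{\zeta+\varphi(\theta)-3\eta+o(1)}$.
\end{lemma}

\begin{proof}
We have $4H\ge\min\{NpR,\,Np^2R^2/u\}$. Up to $o(1)$, the exponents of these two terms are at least
\[
\zeta+\varphi(\theta)+(1-\theta)\varphi'(\theta)-\eta\quad\text{and}\quad\zeta+\varphi(\theta)+(2-\theta)\varphi'(\theta)-3\eta.
\]
At a minimum over $[1,2]$, both terms involving $\varphi'$ are nonnegative.
\end{proof}

\subsection{Proof of main results}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $m=\lceil d_N^*-\eps\rceil-1$, so that $m<d_N^*-\eps$. By Lemma \ref{lem:info} and \eqref{eq:M}, we can fix $\alpha\in(1,\theta_*)$ so close to $1$ that, for large $N$,
\[
N\sE_0f_\alpha(y_m)\le(\alpha-1)e^{-\eps\psi(\theta_*)/2}\log\gamma.
\]
Both $\log m$ and $Np^2$ are $o(\log\gamma)$. Hence \eqref{eq:holder} gives
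\begin{equation}\label{eq:early}
\PP_\tau(T-\tau+1\le m\mid T\ge\tau)\le\gamma^{-c}
\end{equation}
whenever \eqref{eq:lai} holds, with $c$ independent of $T$. Every rule with $\EE_\infty T\ge\gamma$ therefore has $\EDD(T)\ge(m+1)(1-\gamma^{-c})$. By (A2), this is $m+1-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
(a) Let $m=\lceil d_N^\HC-\eps\rceil-1$. By Lemma \ref{lem:H}(a) and \eqref{eq:M}, Proposition \ref{prop:silent} applies at every time $t\in[\tau,\tau+m-1]$. With Lemma \ref{lem:cond}, it gives
\[
\EE_\tau\bigl[(m+1-(T_\HC-\tau+1))_+\mid T_\HC\ge\tau\bigr]\le2m^2\gamma^{-c}\to0.
\]
For any other thresholds meeting the ARL constraint, Lemma \ref{lem:null}(c) allows the same argument at $\tau=1$, where no conditioning is needed.

Now let $k=\lceil d_N^\HC+\eps\rceil$, which is at most $w$ for large $N$. Lemma \ref{lem:H}(b) and \eqref{eq:M} provide $u,R$ with $\liminf H(u,R)/\log\gamma>1$. Since $b_N^2\sim2\log\gamma$ and $\log w=o(\log\gamma)$, Proposition \ref{prop:detect} completes the proof of (a).

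\smallskip
(b) For $T_+$, the bound \eqref{eq:early} holds at every $\tau$. So the expected shortfall of the delay below $\lceil d_N^*-\eps\rceil$ is $O(\gamma^{-c}\log N)=o(1)$.

Let $k=\lceil d_N^*+\eps\rceil$, and let $q$ be the largest element of $\mathcal Q$ not exceeding $p\exp(-k/\log^2N)$. Consider $\Lambda=\Lambda^{g_N,k,q}_{\tau+k-1}$. Under $\PP_\tau$ its summands are i.i.d., and the window of one stream has density $1-p+y_k$ with respect to $\sP_0$. Writing $Y$ for the variable in \eqref{eq:mix},
\[
\EE_\tau\Lambda=N\sE_0\bigl[(1+y_k)\log(1+Y)-Y\bigr]-Np\,\sE_0\log(1+Y).
\]
Let $B$ be the event that none of the $k$ observations lies in the exceptional set of (A3). Its complement has probability at most $kN^{-3}$ under $\sP_0$ and $\sP_1$. On $B$ we have $\lambda_Ny_k\le q\exp(G^{g_N,k})\le y_k$, with deterministic $\lambda_N\to1$. In particular, $Np\,\sE_0\log(1+Y)\le Np^2+o(1)$.

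The function $Y\mapsto(1+y)\log(1+Y)-Y$ is concave, vanishes at $0$, and equals $h(y)$ at $Y=y$. So the first integrand is at least $\lambda_Nh(y_k)\mathbf 1\{y_k\le N\}$ on $B$. Off $B$ it is at least $-N$. Furthermore,
\[
N\sE_0[h(y_k);\,y_k>N]\le M_k\sup_{y>N}h(y)y^{-\theta_N}=o(\log\gamma).
\]
These bounds, Lemma \ref{lem:info} and \eqref{eq:M} give
\[
\EE_\tau\Lambda\ge\lambda_NN\sE_0h(y_k)-N\bigl(N+h(N)\bigr)kN^{-3}-o(\log\gamma)\ge\bigl(e^{\eps\psi(\theta_*)}-o(1)\bigr)\log\gamma.
\]
Lemma \ref{lem:info} also gives
\[
\operatorname{Var}_\tau\Lambda\le N\sE_0\bigl[(1+y_k)\log^2(1+y_k)\bigr]+o(1)=O(\log\gamma).
\]
The threshold for $\Lambda$ is $(1+o(1))\log\gamma$. By Chebyshev's inequality, the event $A$ that $\Lambda$ does not exceed it has probability $O(1/\log\gamma)$.

Put $k'=\max\{k,\lceil d_N^\HC+1\rceil\}$, so that $k'-k=O(\log\log N)$. On $\{T_+\ge\tau\}$,
\[
(T_+-\tau+1-k)_+\le(k'-k)\mathbf 1_A+(T^{(\tau)}-\tau+1-k')_+.
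\]
The mean of the first term tends to zero by (A2). The mean of the second tends to zero by Proposition \ref{prop:detect}, as in part (a). Both limits are uniform in $\tau$, and Lemma \ref{lem:cond} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
For the first assertions, take $\eps$ smaller than the distance to the integers and use \eqref{eq:arl}. The gap equals $\log(C_N^\HC/C_N^*)/\psi(\theta_N)$. If $\theta_*=2$ and $\delta\psi'(2)<\beta$, then $z_N\to\infty$, so $x_N=0$ for large $N$ and $C_N^*\to2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
\emph{Lower bound.} Let $0<a<\delta$ and $m=\lfloor a\log N\rfloor$. By \eqref{eq:delta}, there are $\alpha\in(1,2]$ and $\eta>0$ with $Np^\alpha e^{m\psi(\alpha)}+Np^2\le N^{\zeta-\eta}$ for large $N$. The right side of \eqref{eq:holder} is then at most $(m/\gamma)^{\alpha-1}\exp(N^{\zeta-\eta})$. This tends to zero both for $\zeta>0$ and for $\zeta=0$. Hence $\EDD^*\ge(a-o(1))\log N$.

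\emph{Upper bound.} Let $a>\delta$, so that $a\psi(\theta)-\theta\beta+1-\zeta>0$ on $[1,2]$. Partition $\mathbb R$ into the dyadic intervals of length $2^{-j}$ in $[-j,j)$ and the two remaining rays. Let $\psi_j$ be the function \eqref{eq:delta} for the laws induced on the cells. Along increasing $\sigma$-fields, the R\'enyi divergence increases to its value on the $\sigma$-field they generate \cite[Theorems 1 and 21]{vEH}. Thus $\psi_j\uparrow\psi$ on $[1,2]$.

Suppose that some cell of some partition has $F_0$-measure $0$ and $F_1$-measure $R>0$. Its indicator, with window length $1$, has power at least $R$ at level $0$. Since $H(0,R)=NpR/2$, Proposition \ref{prop:detect} gives $\EDD(T_\HC)\to1$, and we are done.

Otherwise every $\psi_j$ is finite and smooth. By compactness, there is $j$ such that $\varphi(\theta)=a\psi_j(\theta)-\theta\beta+1-\zeta$ is positive on $[1,2]$. Let $\theta$ minimize it. Let $\ell_j$ be the log-likelihood ratio of the cells, taken to be $-\infty$ on $F_1$-null cells. Given $\eta>0$, choose a rational step function $g$ that is within $\eta$ of $\ell_j$ where $\ell_j$ is finite, and so negative elsewhere that $\log\int e^{\theta g}dF_0\le\psi_j(\theta)+3\eta$.

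Let $k=\lceil a\log N\rceil$. Let $u$ and $R$ be the probabilities of $\{\sum_{i\le k}g(X_i)\ge k(\psi_j'(\theta)-2\eta)\}$ under $F_0$ and $F_1$. By Markov's inequality,
\[
u\le\exp\{k(\psi_j(\theta)-\theta\psi_j'(\theta)+7\eta)\}.
\]
The event contains $\{|\sum_{i\le k}\ell_j(X_i)-k\psi_j'(\theta)|\le k\eta\}$, whose probability under the $\theta$-tilted cell law tends to one. A change of measure therefore gives
\[
R\ge(1-o(1))\exp\{k(\psi_j(\theta)-(\theta-1)\psi_j'(\theta)-\eta)\}.
\]
For small $\eta$, Lemma \ref{lem:exp} with $\chi=a\psi_j$ yields $H(u,R)\ge N^{\zeta+c}$. By Proposition \ref{prop:detect}, $\EDD(T_\HC)\le k+o(1)$. Let $a\downarrow\delta$ and recall \eqref{eq:arl}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
Put $\beta'=\beta/(1-\zeta)$. The substitution $x=1-1/\theta$ gives
\begin{equation}\label{eq:rho}
\sup_{1<\theta\le2}\frac{(\theta\beta-1+\zeta)_+(\nu_\theta)_+}{\theta(\theta-1)}=(1-\zeta)\sup_{0<x\le1/2}(x-1+\beta')_+(x^{-1}-\sigma^2)_+=\rho.
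\end{equation}
Indeed, when the last supremum is positive, it is attained at $x=\min\{1/2,\sqrt{1-\beta'}/\sigma\}$.

\emph{Lower bounds.} Let $m=k_--1$. We may assume $m\ge1$, and then $mr<\rho$. By \eqref{eq:normalpsi} and \eqref{eq:rho}, there are $\alpha\in(1,2]$ and $\eta>0$ with $Np^\alpha e^{m\psi(\alpha)}+Np^2\le N^{\zeta-\eta}$ for large $N$. As in the previous proof, the right side of \eqref{eq:holder} tends to zero. This gives $\liminf\EDD^*\ge k_-$. It also shows that the delay of $T_\HC$ is below $k_-$ with vanishing conditional probability, uniformly in $\tau$.

If $\zeta=0$, then \eqref{eq:moment} gives $\EE_\infty f_\alpha(\mathcal L-1)\to0$. So $\mathcal L\to1$ in probability, and hence in $L^1$ because $\EE_\infty\mathcal L=1$. The law of $\mathcal L$ does not depend on $\tau$, so this proves the last assertion of the theorem.

\emph{Upper bound.} Let $k=k_+$, so that $kr>\rho$. Put $\chi(\theta)=kr\theta(\theta-1)/\nu_\theta$ if $\nu_\theta>0$, and $\chi(\theta)=\infty$ otherwise. By \eqref{eq:rho}, the function $\varphi$ of Lemma \ref{lem:exp} is positive on $[1,2]$. It tends to infinity as $\nu_\theta\downarrow0$, so it has a minimizer $\theta$ with $\nu_\theta>0$. Direct differentiation gives
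\[
q_0:=\theta\chi'(\theta)-\chi(\theta)=\frac{kr\theta^2}{\nu_\theta^2}\ge kr,\qquad q_1:=(\theta-1)\chi'(\theta)-\chi(\theta)=\frac{(\sqrt{q_0}-\sqrt{kr})^2}{\sigma^2}.
\]
Under the null, the GLR statistic exceeds $\sqrt{2q_0\log N}$ with probability at most $u=2wN^{-q_0}$. In an affected stream at a time $t\ge\tau+k-1$, the normalized sum of the last $k$ observations is $\Ncal(\sqrt{2kr\log N},\sigma^2)$. The power at level $u$ is therefore at least $R=N^{-q_1+o(1)}$. Lemma \ref{lem:exp} gives $H(u,R)\ge N^{\zeta+c}$, and Proposition \ref{prop:detect} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
By Lemma \ref{lem:null}(c), $b\ge(1-o(1))\sqrt{2\log\gamma}$.

(a) Take $\tau=1$ and condition on $I$ with $s=|I|\le2Np$, an event of probability at least $1/2$. Replace the affected streams by fresh null streams, and mark the resulting statistics with a prime. For $n\le s$ we have $Z_n\le\sqrt{2s}$. For $s<n\le N/2$ we have $\pi_{(n)}\ge\pi'_{(n-s)}$, so $Z_n\le(Z'_{n-s})_++\sqrt{2s}$. Since $s=o(\log\gamma)$, Lemma \ref{lem:null}(a) bounds the probability of an alarm at each time by $\gamma^{-1+o(1)}$. The expected delay is therefore at least $\gamma^{1-o(1)}$.

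(b) Here $2\rho=2\beta-1+\zeta$ and $\mu^2=2r\log N$. Let $k$ be the largest integer below $\frac{4\rho}{3r}-\frac16$; we may assume $k\ge1$. Take $\tau=w$ and $\tau\le t<\tau+k$. Let $u(x)$ and $R(x)$ be the probabilities that the CUSUM exceeds $x$ in a null and in an affected stream. We have $\int e^{\ell/2}dF_0\le1$ and $\int e^{\ell/2}dF_1=N^{3r/4}$, so
\[
R(x)\le wN^{3kr/4}e^{-x/2}.
\]
For $0\le x\le(2+3kr/2)\log N$, the single window of length $j=\lfloor2x/\mu^2\rfloor+1$ gives
\[
u(x)\ge\Phi\Bigl(-\frac{x+j\mu^2/2}{\mu\sqrt j}\Bigr)\ge e^{-x}N^{-r/4+o(1)}.
\]
On this range, $H(u(x),R(x))\le N^{1-2\beta+3kr/2+r/4+o(1)}=o(\log\gamma)$. For $x<0$ the same bound follows from $u(x)\ge u(0)$ and $R(x)\le1$. For larger $x$, we have $H\le NpR(x)\le wp\to0$. Proposition \ref{prop:silent} and Lemma \ref{lem:null}(a) now give $\PP_\tau(T_\HC(b)<\tau+k)\le(w+k)\gamma^{-c}\to0$. Hence $\liminf\EDD(T_\HC(b))\ge k+1$.
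\end{proof}

\section{Conclusions and open challenges}\label{sec:open}

In the sparse range \eqref{eq:cal}, HC with suitable stream-wise tests attains the optimal leading term for every pair of distributions. Under (A1)--(A3), both its delay and the optimal delay are known to the nearest observation, and a mixture statistic closes the gap between them. Three questions remain.

\smallskip\noindent\emph{Ties and rates.} When $d_N^*$ approaches an integer, we locate the delay only within two consecutive values. We also give no rate for the $o(1)$ terms, and we have not assessed the formulas numerically at moderate $N$.

\smallskip\noindent\emph{Lattice data and short run lengths.} Theorem \ref{thm:universal} covers Bernoulli and Poisson streams, and run lengths $(\log N)^C$ with $C>1$. The exact results do not.

\smallskip\noindent\emph{Unknown or dependent nulls.} Our procedures use the null law of each test and the independence of the streams. The cost of relaxing either assumption is open at this precision.

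\begin{thebibliography}{99}
\bibitem{BR} Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. \emph{Ann. Math. Statist.} \textbf{31} 1015--1027.
\bibitem{Breiman} Breiman, L. (1968). \emph{Probability}. Addison-Wesley.
\bibitem{CJJ} Cai, T. T., Jeng, X. J. and Jin, J. (2011). Optimal detection of heterogeneous and heteroscedastic mixtures. \emph{J. R. Stat. Soc. Ser. B} \textbf{73} 629--662.
\bibitem{CaiWu} Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. \emph{IEEE Trans. Inform. Theory} \textbf{60} 2217--2232.
\bibitem{Chan} Chan, H. P. (2017). Optimal sequential detection in multi-stream data. \emph{Ann. Statist.} \textbf{45} 2736--2763.
\bibitem{CW15} Chan, H. P. and Walther, G. (2015). Optimal detection of multi-sample aligned sparse signals. \emph{Ann. Statist.} \textbf{43} 1865--1895.
\bibitem{DJ04} Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} \textbf{32} 962--994.
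\bibitem{DJ08} Donoho, D. and Jin, J. (2008). Higher criticism thresholding: Optimal feature selection when useful features are rare and weak. \emph{Proc. Natl. Acad. Sci. USA} \textbf{105} 14790--14795.
\bibitem{EL} Erd\H{o}s, P. and Lov\'asz, L. (1975). Problems and results on 3-chromatic hypergraphs and some related questions. In \emph{Infinite and Finite Sets} II, 609--627. North-Holland.
\bibitem{GKX} Gong, T., Kipnis, A. and Xie, Y. (2024). Higher-criticism for sparse multi-stream change-point detection. arXiv:2409.15597.
\bibitem{Hu} Hu, S., Huang, J., Chen, H. and Chan, H. P. (2023). Likelihood scores for sparse signal and change-point detection. \emph{IEEE Trans. Inform. Theory} \textbf{69} 4065--4080.
\bibitem{Huang} Huang, J. (2023). Optimal sequential detection by sparsity likelihood. arXiv:2306.00343.
\bibitem{Ingster} Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} \textbf{6} 47--69.
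\bibitem{Kotekal} Kotekal, S. (2021). Statistical limits of sparse mixture detection. arXiv:2104.02507.
\bibitem{Lai} Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. \emph{IEEE Trans. Inform. Theory} \textbf{44} 2917--2929.
\bibitem{Pollak} Pollak, M. (1985). Optimal detection of a change in distribution. \emph{Ann. Statist.} \textbf{13} 206--227.
\bibitem{PS} Porter, T. and Stewart, M. (2020). Beyond HC: More sensitive tests for rare/weak alternatives. \emph{Ann. Statist.} \textbf{48} 2230--2252.
\bibitem{Stone} Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.} \textbf{36} 546--551.
\bibitem{vEH} van Erven, T. and Harremo\"es, P. (2014). R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inform. Theory} \textbf{60} 3797--3820.
\bibitem{XS} Xie, Y. and Siegmund, D. (2013). Sequential multi-sensor change-point detection. \emph{Ann. Statist.} \textbf{41} 670--692.
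\end{thebibliography}

\appendix
\section{Proofs of the technical lemmas}

\begin{proof}[Proof of Lemma \ref{lem:null}]
(a) Let $x=n/N\le1/2$, $z>0$ and $u=x-z\sqrt{x(1-x)/N}$. If $u\le0$, then $Z_n>z$ is impossible. Otherwise, Chernoff's bound for the binomial gives
\[
\Pr(Z_n>z)=\Pr(\mathrm{Bin}(N,u)\ge n)\le\exp\Bigl\{-N\int_u^x\frac{x-v}{v(1-v)}\,dv\Bigr\}\le e^{-z^2/2},
\]
because $v(1-v)\le x(1-x)$ on $[u,x]$.

Write $Z_n=a_nB_n$, where $B_n=1-N\pi_{(n)}/n$ and $a_n=\sqrt{n/(1-n/N)}\in[1,\sqrt N]$. Given the larger order statistics, $\pi_{(n)}$ has mean $\frac n{n+1}\pi_{(n+1)}$. So $B_n$ is a martingale as $n$ decreases.

Put $\lambda=b/(b-1)$, and group the indices into blocks $\{n:\lambda^j\le a_n<\lambda^{j+1}\}$. Since $\log\lambda\ge1/b$, there are at most $1+\frac b2\log N\le b\log N$ blocks. In a block with smallest index $m$, the event $Z_n>b$ implies $a_mB_n>b-1$. Doob's inequality for the submartingale $(a_mB_n-b+2)_+$ bounds the probability that this happens anywhere in the block by
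\[
\EE(Z_m-b+2)_+\le\int_{b-2}^\infty e^{-z^2/2}\,dz\le e^{-(b-2)^2/2}.
\]

(b) Put $m=b^2/\eta$ and $u=m/N\to0$. Among $\lceil N(1-\eta)\rceil$ of the uniform P-values, let $K$ count those that are at most $u$. Then $K$ is binomial, with mean $m-O(b^2)=m-o(b\sqrt m)$ and variance $(1+o(1))m$. Fix $\eps>0$, and let $n=\lceil m+(1+\eps)b\sqrt m\rceil$, so that $n\sim m=o(N)$. Since $b\to\infty$ and $b=o(\sqrt m)$, the moderate deviation estimate for the binomial gives $\log\Pr(K\ge n)\sim-(1+\eps)^2b^2/2$. On this event, $Z_n\ge(n-m)/\sqrt n>b$ for large $N$. Let $\eps\downarrow0$.

(c) Fix $\eps\in(0,1)$, and let $b'=(1-\eps)\sqrt{2\log\gamma}$. The alarms at times $w,2w,\dots$ are independent under $\PP_\infty$. Part (b), with $\eta=b'/\sqrt N$, gives $\EE_\infty T_\HC(b')\le w\gamma^{(1-\eps)^2+o(1)}<\gamma$ for large $N$. Since $T_\HC(b)$ is nondecreasing in $b$, we must have $b>b'$.
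\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cond}]
We use the induction behind the local lemma \cite{EL}. Let $a_t=\PP_\infty(T\ge t)$, so that $a_t=1$ for $t\le1$. We claim that $a_{t-w}\le2a_t$ for all $t$. This is clear for $t\le1$. An alarm at time $j$ has probability at most $1/(4w)$ and is independent of $\{T\ge j-w\}$. If the claim holds before time $t$, then
\[
a_{t-w}-a_t=\sum_{j=t-w}^{t-1}\PP_\infty(T=j)\le\sum_{j=t-w}^{t-1}\frac{a_{j-w}}{4w}\le\sum_{j=t-w}^{t-1}\frac{a_j}{2w}\le\frac{a_{t-w}}2,
\]
which proves it at time $t$. Under both $\PP_\tau$ and $\PP_\infty$, the variable $\xi$ is independent of $\{T\ge\tau-w\}$, and the data before time $\tau$ have the null law. So the conditional mean of $\xi$ given $T\ge\tau$ is at most $a_{\tau-w}/a_\tau\le2$ times its mean.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:theta}]
Put $\kappa_N=\log(N/\log\gamma)/\log(1/p)$, which tends to $\kappa=(1-\zeta)/\beta\in(1,2)$. The objective in \eqref{eq:Delta} is $\log(1/p)(\theta-\kappa_N)/\psi(\theta)$. It is continuous on the interval where $\psi$ is finite, and zero beyond it. Inside that interval, $\psi$, $\psi'$ and $\psi''$ are positive for $\theta>1$. The derivative of the objective has the sign of $\kappa_N-K(\theta)$, where
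\[
K(\theta)=\theta-\frac{\psi(\theta)}{\psi'(\theta)},\qquad K'=\frac{\psi\,\psi''}{(\psi')^2}>0.
\]
The same description, with $\kappa$ in place of $\kappa_N$, applies to \eqref{eq:delta}. Hence $K(\theta_*)\le\kappa$, with equality if $\theta_*<2$.

Since $K$ is continuous and strictly increasing, for large $N$ the maximizer $\theta_N$ is unique and tends to $\theta_*$. It satisfies $K(\theta_N)\le\kappa_N$, with equality if $\theta_N<2$. This inequality is equivalent to $\Delta_N\psi'(\theta_N)\le\log(1/p)$. Therefore $z_N\ge0$ and $x_Nz_N=0$. Finally, $\Delta_N/\log N\to\delta$ by continuity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:llt}]
We follow the classical Fourier argument; see \cite[Chapter 10]{Breiman}. Put $v=k\psi''(\theta_N)$, so that $v\sim v_N$. By passing to subsequences, it is enough to treat a sequence $a=a_N$ for which $\xi_N=(a_N-k\psi'(\theta_N))/\sqrt v$ satisfies $e^{-\xi_N^2/2}\to\lambda\in[0,1]$. Let $m_N$ be $\sqrt{2\pi v}$ times the law of $S_k-a_N$ under $\sP_{\theta_N}$. Let $\chi_N$ be the characteristic function of $\ell-\psi'(\theta_N)$ under $F_{\theta_N}$.

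By (A1), the variances converge to $\psi''(\theta_*)>0$ and the third absolute moments are bounded. So $|\chi_N(t)|\le e^{-ct^2}$ on some interval $[-t_0,t_0]$, and $\chi_N(t/\sqrt v)^k\to e^{-t^2/2}$. Also $F_{\theta_N}\to F_{\theta_*}$ in total variation, and $\ell$ is non-lattice under $F_{\theta_*}$, which is equivalent to $F_1$. Hence $\limsup_N\sup_{t_0\le|t|\le t_1}|\chi_N(t)|<1$ for every $t_1$.

Let $g(z)=\int e^{itz}\hat g(t)\,dt$ be integrable, with $\hat g$ continuous and compactly supported. The preceding bounds and dominated convergence give
\[
\int g\,dm_N=\sqrt{2\pi}\int\hat g(t/\sqrt v)\,\chi_N(t/\sqrt v)^k\,e^{-it\xi_N}\,dt\to2\pi\hat g(0)\lambda=\lambda\int g(z)\,dz.
\]
Apply this to $g(z)=e^{isz}g_0(z)$ for each real $s$, where $g_0(z)=z^{-2}(\sin^2z+\sin^2(\sqrt2z))>0$. By L\'evy's continuity theorem, $g_0\,dm_N\to\lambda g_0\,dz$ weakly. Thus $m_N$ converges vaguely to $\lambda$ times Lebesgue measure.

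The Berry--Esseen theorem gives $\sup_zm_N([z,z+1])\le C$. With the bound on $\phi_N$, this makes the contribution of $|z|>L$ to $\int\phi_N\,dm_N$ uniformly small for large $L$. On $[-L,L]$, we use the uniform convergence of $\phi_N$ and the almost everywhere continuity of $\phi$. It follows that $\int\phi_N\,dm_N\to\lambda\int\phi(z)\,dz$.
\end{proof}

\end{document}
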